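# Prune, Then Ptolemy: A Short Proof of the Worst-Case Guarantees of DiskANN Beam Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Beam search on a DiskANN graph is a standard way to retrieve approximate nearest neighbors. Gollapudi, Krishnaswamy, Shiragur and Wardhan (2025) showed that a beam of size $L$ approximates each of the $L$ nearest neighbors of a query after $O\big(L+\log_\alpha\frac{\delta}{(\alpha-1)\epsilon}\big)$ steps. Up to an additive error $\epsilon$, the factor is $\frac{\alpha}{\alpha-1}$ in Euclidean space and $\frac{\alpha+1}{\alpha-1}$ in any metric. We give a self-contained proof of this theorem in about a page:

- One application of *Ptolemy's inequality* replaces the semidefinite programs and their dual certificates.
- One *counting argument*, about a single neighbor that the search has missed, replaces both the analysis of local optima and the induction over the beam.

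The proof gives the explicit bound $L-1+\lceil\log_\alpha(\delta/\epsilon)\rceil$ for $\epsilon<\delta$, which cannot be lowered by even one step.

## 1. Introduction

Let $P$ be a set of $n$ points in a metric space $(X,D)$. Nearest-neighbor search asks for the points of $P$ closest to a query $q\in X$. Graph-based methods such as DiskANN (Subramanya et al., 2019) store a directed graph on $P$. They answer a query by *beam search*, which explores the graph while keeping the best $L$ points seen so far.

The worst-case theory of DiskANN begins with Indyk & Xu (2023). For the slow-preprocessing construction with pruning parameter $\alpha>1$, they proved that search with $L=1$ approaches the factor $\frac{\alpha+1}{\alpha-1}$ in logarithmically many steps. Gollapudi et al. (2025) extended this to every position in a beam of any size. They also lowered the Euclidean factor to $\frac{\alpha}{\alpha-1}$, using the fact that DiskANN prunes candidates in sorted order.

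Their Euclidean bound comes from semidefinite duality, as do the later Euclidean bounds of Zhang et al. (2026) and Agrawal & Shiragur (2026). Their step bound comes from an induction that follows each position of the beam. This raises two questions.

> 1. Is there an elementary reason why sorting helps in Euclidean space?

> 2. Can the steps be counted without following how points move within the beam?

**Our Contributions.** The answer to both is yes, and the two answers make up a complete proof of Theorem 1.1 of Gollapudi et al. (2025). Throughout, $\delta$ is the largest distance between points of $P$, and

$$
c=\frac{\alpha}{\alpha-1}\ \text{ if $D$ is the $\ell_2$ metric},\qquad c=\frac{\alpha+1}{\alpha-1}\ \text{ otherwise}.
$$

> **Theorem 1.1** (Convergence of beam search). *Let $G$ be a slow-preprocessing DiskANN graph on $P$ with parameter $\alpha>1$. Let $\epsilon>0$, and let $T$ be the least nonnegative integer with $\delta/\alpha^T\le\epsilon$. Run* BeamSearch *of size $L\le n$ for any query $q$ from any start point, and let $1\le j\le L$. Once the search has taken $T+j-1$ steps or has halted, the beam has at least $j$ points, and*
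>
> $$D(b_j,q)\le\epsilon+c\cdot D(a_j,q).$$
>
> *Here $b_j$ and $a_j$ are the $j$th closest points to $q$ in the beam and in $P$, respectively.*

So the search, stopped after at most $T+L-1$ steps, outputs $b_1,\dots,b_L$ satisfying all $L$ inequalities. Since $\log_\alpha\frac{\delta}{\epsilon}<1+\log_\alpha\frac{\delta}{(\alpha-1)\epsilon}$, this is within the original bound $O\big(L+\log_\alpha\frac{\delta}{(\alpha-1)\epsilon}\big)$.

As in the original proof, we count steps until the beam meets the guarantee. A search that is not stopped can go on making tiny improvements for $n/2$ steps (Appendix B.3), so no such bound holds for the time at which it halts by itself.

## 2. Preliminaries

**Notation.** The nodes of $G$ are the points of $P$, and $N_{\mathrm{out}}(v)$ is the set of out-neighbors of $v$. Ties are broken arbitrarily everywhere.

### 2.1. DiskANN Algorithm Overview

**Prune.** Slow preprocessing builds $N_{\mathrm{out}}(v)$ from the candidate set $P\setminus\{v\}$. While candidates remain, it selects a candidate $t$ closest to $v$ and adds the edge $(v,t)$. It then deletes every candidate $x$ with $\alpha D(t,x)\le D(v,x)$, including $t$ itself.

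**BeamSearch.** Initially the start point $s$ is the only *visited* point and the only member of the *beam*. A *step* does the following:

1. Choose the closest point $v$ to $q$ among the unexpanded points of the beam, and mark it *expanded*.
2. Mark the unvisited points of $N_{\mathrm{out}}(v)$ as visited and add them to the beam.
3. If the beam has more than $L$ points, keep the $L$ closest to $q$.

The search *halts* when every point of the beam is expanded. By construction, the beam always consists of $L$ closest visited points to $q$, or of all visited points if there are fewer than $L$.

### 2.2. Overview of Earlier Proofs

We describe the closest arguments and what we take from them. None of their results is assumed below.

**Indyk & Xu (2023)** use the triangle inequality to show that greedy search contracts the distance to $q$ geometrically toward $\frac{\alpha+1}{\alpha-1}D(a_1,q)$. The general-metric case of our Lemma 3.1 is their calculation, and our treatment of "early" times follows their argument.

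**Gollapudi et al. (2025)** identify the sorting property, which is the second inequality in (1) below. Up to normalization, they also state the contraction in Lemma 3.1 (their Lemmas 3.8 and 3.9). Their Euclidean proof uses a semidefinite program whose dual multipliers are rational functions of two parameters. A second program handles local optima. There they consider the beam point closest to a missing neighbor, and we adapt that choice.

For convergence, they divide steps into successful and unsuccessful ones and run an induction with cases according to the first beam position that changes. The hardest case follows a path toward a missing neighbor. It treats one hop and several hops separately, which brings in a further constant $\frac{\alpha^2+1}{\alpha^2-1}$.

**Agrawal & Shiragur (2026)** analyze the adaptive stopping rule of Al-Jazzazi et al. (2025). As a special case they reprove the guarantee for a halted search, assuming distinct distances to $q$. Their proof also uses a semidefinite dual certificate and the split between one hop and several, and their theorems do not bound the number of steps.

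Ptolemy's inequality and its proof by inversion are classical. Hetland (2015) used the inequality to filter candidates in similarity search. We know of no earlier use of it in the analysis of DiskANN graphs.

## 3. Overview of Proof

The proof consists of one lemma and one count. Both are written out in full in Appendix A. Appendix B contains complements that the proof does not use.

### 3.1. Progress Along One Edge

Fix the query $q$ and a target $a\in P$. Define the *excess* of a point $x$ by

$$e(x)=D(x,q)-c\cdot D(a,q).$$

**Lemma 3.1** (Progress lemma). *Every $v\in P\setminus\{a\}$ has an out-neighbor $t$ with $D(t,a)<D(v,a)$ and $e(t)\le e(v)/\alpha$.*

The point $t$ is the one that deleted $a$ from the candidates of $v$. In Euclidean space, Ptolemy's inequality says

$$
D(t,q)\le\frac{D(t,a)}{D(v,a)}\,D(v,q)+\frac{D(v,t)}{D(v,a)}\,D(a,q).
$$

Pruning makes the first fraction at most $1/\alpha$, and sorting makes the second at most $1$. The factor $\frac{\alpha}{\alpha-1}$ is the fixed point of $r\mapsto r/\alpha+1$. See Appendix A.1.

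### 3.2. Counting the Steps of Beam Search

If the guarantee for $b_j$ fails, one of $a_1,\dots,a_j$ is still unvisited. We take it as the target $a$ for the entire run so far, and call a point *good* if its excess is at most $\epsilon$.

Until a good point is visited, each step divides the least excess by at least $\alpha$. This lasts at most $T$ steps. From then on, the good visited point closest to $a$ is always unexpanded, so every step expands a new good point. Counting these steps proves Theorem 1.1. See Appendix A.2.

For a halted search the theorem holds for every $\epsilon>0$, so $D(b_j,q)\le c\cdot D(a_j,q)$. This recovers the guarantee for local optima (Gollapudi et al., 2025, Theorem 3.7).

Their Section 2 also uses the letter $\delta$ for the aspect ratio, when quoting the multiplicative bound of Indyk & Xu. That scale-free form follows too, for all $L$ (Appendix B.1).

**Corollary 3.2** (Multiplicative guarantee). *Let $\rho=\delta/\delta_{\min}$, where $\delta_{\min}$ is the least distance between distinct points of $P$. After at most $L-1+\big\lceil\log_\alpha\frac{2\rho(c+\epsilon)}{\epsilon}\big\rceil$ steps, $D(b_j,q)\le(c+\epsilon)D(a_j,q)$ for all $j\le L$.*

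Finally, Appendix B.2 shows that the step count in Theorem 1.1 is exact.

## 4. Conclusion

The guarantees for DiskANN beam search follow from a four-point inequality and a count of good points. The only Euclidean fact used is Ptolemy's inequality. Hence the factor $\frac{\alpha}{\alpha-1}$ holds in every metric that satisfies it. These include all CAT(0) spaces (see Foertsch et al., 2007), such as hyperbolic spaces and trees. This partly answers the closing question of Gollapudi et al. (2025) about improved factors in other metrics.

## References

Agrawal, V. and Shiragur, K. Variants of beam search for DiskANN. arXiv:2611.26609, 2026.

Al-Jazzazi, Y., Diwan, H., Gou, J., Musco, C., Musco, C., and Suel, T. Distance adaptive beam search for provably accurate graph-based nearest neighbor search. In *NeurIPS*, 2025. arXiv:2505.15636.

Foertsch, T., Lytchak, A., and Schroeder, V. Nonpositive curvature and the Ptolemy inequality. *International Mathematics Research Notices*, 2007. arXiv:0705.1042.

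Gollapudi, S., Krishnaswamy, R., Shiragur, K., and Wardhan, H. Sort before you prune: Improved worst-case guarantees of the DiskANN family of graphs. In *ICML*, PMLR 267:19787–19808, 2025.

Hetland, M. L. Ptolemaic indexing. *Journal of Computational Geometry*, 2015. arXiv:0911.4384.

Indyk, P. and Xu, H. Worst-case performance of popular approximate nearest neighbor search implementations: Guarantees and limitations. In *NeurIPS*, 2023. arXiv:2310.19126.

Subramanya, S. J., Devvrit, Kadekodi, R., Krishnaswamy, R., and Simhadri, H. V. DiskANN: Fast accurate billion-point nearest neighbor search on a single node. In *NeurIPS*, 2019.

Zhang, T., Padaki, A., Liang, J., Ives, Z., and Waingarten, E. Prune, don't rebuild: Efficiently tuning $\alpha$-reachable graphs for nearest neighbor search. arXiv:2602.08097, 2026.

## A. Convergence Analysis of Beam Search

### A.1. Proof for Lemma 3.1

**Lemma 3.1** (Progress lemma). *Every $v\in P\setminus\{a\}$ has an out-neighbor $t$ with $D(t,a)<D(v,a)$ and $e(t)\le e(v)/\alpha$.*

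*Proof.* Let $t$ be the out-neighbor whose selection deleted $a$ from the candidates of $v$ (possibly $t=a$). By the deletion rule, and because $t$ was a closest candidate while $a$ was still present,

$$
D(t,a)\le D(v,a)/\alpha,\qquad D(v,t)\le D(v,a). \tag{1}
$$

In particular $D(t,a)<D(v,a)$. The remaining claim $e(t)\le e(v)/\alpha$ rearranges to

$$
D(t,q)\le\frac{D(v,q)}{\alpha}+\Big(1-\frac1\alpha\Big)c\cdot D(a,q). \tag{2}
$$

*General metric.* Here $(1-\frac1\alpha)c=1+\frac1\alpha$, so (2) follows from

$$
D(t,q)\le D(t,a)+D(a,q)\le\frac{D(v,q)+D(a,q)}{\alpha}+D(a,q).
$$

*Euclidean metric.* Here $(1-\frac1\alpha)c=1$. Ptolemy's inequality states that

$$
D(t,q)\,D(v,a)\le D(t,a)\,D(v,q)+D(v,t)\,D(a,q). \tag{3}
$$

Dividing by $D(v,a)$ and applying (1) gives (2).

For completeness, we recall the proof of (3). It is immediate if $v\in\{t,a,q\}$. Otherwise place $v$ at the origin and write $x^*=x/\|x\|^2$. Expanding squares shows that $\|x^*-y^*\|=\|x-y\|/(\|x\|\|y\|)$. So (3) is the triangle inequality $\|t^*-q^*\|\le\|t^*-a^*\|+\|a^*-q^*\|$ multiplied by $\|t\|\|a\|\|q\|$. $\square$

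### A.2. Proof for Theorem 1.1

*Proof.* *Time $i$* means the moment after $i$ steps. Suppose the conclusion fails at time $m$. We show that the search has not halted at time $m$ and that $m<T+j-1$.

The beam holds the closest visited points, so fewer than $j$ visited points lie within distance $\epsilon+c\cdot D(a_j,q)$ of $q$. In particular, some $a\in\{a_1,\dots,a_j\}$ is unvisited. Put $e(x)=D(x,q)-c\cdot D(a,q)$, and call $x$ *good* if $e(x)\le\epsilon$. Since $D(a,q)\le D(a_j,q)$, fewer than $j$ good points have been visited by time $m$.

At each time $i\le m$, an expanded point differs from $a$ and has all its out-neighbors visited. So Lemma 3.1 gives:

> $(*)$ For every expanded $v$ there is a visited $t$ with $D(t,a)<D(v,a)$ and $e(t)\le e(v)/\alpha$.

Call a time $i\in\{0,\dots,m\}$ *early* if no good point has been visited yet, and *late* otherwise. The early times come first.

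**There are at most $T$ early times.** Let $\mu_i$ be the least excess of a visited point at time $i$. This is the excess of the current $b_1$. At an early time $\mu_i>\epsilon>0$, so $b_1$ is unexpanded: otherwise $(*)$ would give a visited point of smaller excess. The search therefore takes another step and expands a point of excess $\mu_i$. By Lemma 3.1, $\mu_{i+1}\le\mu_i/\alpha$. Also

$$\mu_0=e(s)\le D(s,q)-D(a,q)\le D(s,a)\le\delta.$$

Hence every early time $i$ satisfies $\epsilon<\mu_i\le\delta/\alpha^i$, which forces $i<T$.

**There are at most $j-1$ late times.** At a late time, let $v$ be a good visited point closest to $a$. It is unexpanded: otherwise $(*)$ would give a visited point that is closer to $a$ and has excess at most $\epsilon/\alpha$, so is also good. Moreover, $v$ is in the beam, because every point at least as close to $q$ as $v$ is good, and fewer than $j\le L$ visited points are good. The search therefore takes another step, and the point it expands is at least as close to $q$ as $v$, hence good.

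Thus each late time selects a good point that is visited by time $m$. No point is expanded twice, so there are at most $j-1$ late times.

In both cases the search takes another step, so it has not halted at time $m$. Counting the times $0,\dots,m$ gives $m+1\le T+j-1$. $\square$

## B. Multiplicative Guarantee and Tight Examples

### B.1. Proof for Corollary 3.2

*Proof.* Put $\eta=\epsilon/(c+\epsilon)$, and apply Theorem 1.1 with additive error $\eta\delta_{\min}/2$. This gives the stated number of steps. If $b_j=a_1$, the claim is immediate. Otherwise $\delta_{\min}\le D(b_j,a_1)\le2D(b_j,q)$, so

$$D(b_j,q)\le\eta D(b_j,q)+c\cdot D(a_j,q).$$

The claim follows because $c/(1-\eta)=c+\epsilon$. $\square$

### B.2. Tight example for the number of steps

Let $x_i=\alpha^{-i}$ and $P=\{x_0,\dots,x_N,0\}\subset\mathbb R$, so that $\delta=1$. Take $q=0$, $s=x_0$ and any $\epsilon\in(0,1)$, so that $T\ge1$.

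For $i<N$, Prune at $x_i$ first selects $x_{i+1}$. This deletes every candidate $y\le x_{i+1}$, since $\alpha(x_{i+1}-y)=x_i-\alpha y\le x_i-y$. Hence the visited set at time $i\le N$ is $\{x_0,\dots,x_i\}$.

For large $N$, at time $T+j-2$ we therefore have $D(b_j,q)=x_{T-1}>\epsilon$. Meanwhile $D(a_j,q)\to0$ as $N\to\infty$. So $T+j-2$ steps do not suffice.

### B.3. Example with a long time to halt

Let $z,u_0,\dots,u_N$ be orthonormal vectors. Let $P$ consist of the $N$ pairs $\{u_i,v_i\}$ for $1\le i\le N$, where

$$v_i=u_i+2h\,u_{i-1}+h\,z.$$

The two points of a pair are at distance $\sqrt5h$, and all other distances are within $2\sqrt5h$ of $\sqrt2$. Fix $h\in(0,1/5]$ small enough, depending only on $\alpha$, that each point selected by Prune deletes exactly the remaining members of its own pair. Then $v_i$ has an edge to the nearer member of every other pair, and none to the farther member.

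The squared distances from $v_i$ to the later pairs are:

- $2-4h+8h^2$ to $v_{i+1}$;
- $2+5h^2$ to $u_k$, for $k\ge i+1$;
- $2+8h^2$ to $v_k$, for $k\ge i+2$.

So $v_{i+1}$ is the only out-neighbor of $v_i$ among $v_{i+1},\dots,v_N$.

Take $q=z+\lambda\sum_i i\,u_i$. At $\lambda=0$, the squared distance from $q$ is $2$ for each $u_k$ and $2-2h+5h^2<2$ for each $v_i$. Hence for small $\lambda>0$, every $v_i$ is closer to $q$ than every $u_k$. Also $D(v_i,q)$ strictly decreases in $i$, because the $v_i$ have equal norms and $\langle q,v_i\rangle$ strictly increases.

With $L=1$ and $s=v_1$, the search therefore expands $v_1,\dots,v_N$ before it halts. That is $n/2$ steps, although the diameter and aspect ratio of $P$ are bounded in terms of $\alpha$ alone.
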